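# Short Windows Suffice: Online Learning for Restless Bandits without Ergodicity or Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

Restless multi-armed bandits (RMABs) are deployed for their long-term reward but are often learned from short observations. We study the protocol of Wang, Xu, Taneja and Tambe, in which the learner sees the first $H$ steps of each of $T$ episodes and earns the infinite-horizon reward with discount $\gamma$. Their guarantee concerns a Lagrangian relaxation and requires fully observed, ergodic arms. We allow arbitrary arms with $S$ hidden states and compete with the optimal policy under the hard budget. Sublinear regret is possible **if and only if $H\ge 2S-1$**. For constant $H$ in this range, $S\ge4$, $\gamma$ near one and $T$ large, the minimax regret is $(1-\gamma)^{-4S/3+O(1)}\,T^{2/3}$, up to a polynomial factor in the number of arms. The proof rests on a sharp stability theorem for partially observable Markov decision processes (POMDPs): the distance between any two $S$-state models over $L$ steps is at most $C_S(L/H)^{2S-1}$ times their distance over $H$ steps. The constant depends only on $S$, and the exponent is optimal.

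## 1 Introduction

Restless multi-armed bandits (Whittle 1988) model the repeated allocation of a scarce resource. A planner pulls at most $K$ of $N$ arms at each step, and every arm changes state whether or not it is pulled. In health programs, maintenance and communication, the dynamics must be learned from data.

Wang et al. (2023) built a practical constraint into this learning problem. Their learner observes only the first $H$ steps of an episode, yet its policy is judged over the effective horizon $\Gamma=1/(1-\gamma)$. They bridge the gap by assuming that states are observed and that every state has probability at least $\varepsilon$ after $H$ steps. Their regret bound scales with $1/\varepsilon$.

These assumptions exclude the cases in which the long term is hardest to predict. Participants drop out permanently, conditions develop slowly, and measured engagement is a noisy sign of the underlying state. We ask what a short window reveals when the only thing known about the dynamics is the number of states.

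**Main contributions.** We prove the following for arbitrary arms with $S$ hidden states.

- **A sharp stability theorem.** Let $D_L$ be the largest total variation distance that an adaptive policy can produce between two arms in $L$ steps. Then
$$D_L\le C_S\,(L/H)^{2S-1}D_H\qquad\text{for all }L\ge H\ge 2S-1 .$$
Neither occurrence of $2S-1$ can be reduced (Theorems 6.2 and 6.5).
- **The exact threshold for learning.** Regret is linear when $H\le 2S-2$. When $H\ge 2S-1$, our algorithm *PrefixFit* has regret $O(N^2K^{-1/3}\Gamma^{(4S+1)/3}T^{2/3})$ against the optimal policy (Theorems 6.4 and 6.5).
- **A lower bound.** The rate $T^{2/3}$ is optimal. For constant $H$, so is the exponent of $\Gamma$, up to an additive constant independent of $S$ (Theorem 6.6).
- **A guarantee for every finite POMDP.** An $\epsilon$-optimal policy can be learned from $(S|\mathcal A||\mathcal O|\Gamma)^{O(S)}/\epsilon^2$ random trajectories of length less than $4S$, where $\mathcal A$ and $\mathcal O$ are the action and observation sets (Corollary 6.7).

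No bound involves a mixing time, a minimum probability, a singular value or indexability.

## 2 Background

**Online learning for RMABs.** For observed states, Wang et al. (2023) obtain $\tilde O(\sqrt T)$ regret for the Lagrangian objective. Akbarzadeh and Mahajan (2022) bound Bayesian regret against the Whittle policy under an ergodicity condition. When only pulled arms are observed, Ortner et al. (2012) obtain square-root regret with constants depending on mixing, and Jung and Tewari (2019) give Bayesian bounds from complete episodes. Recent work with hidden states uses restricted benchmarks, such as pure policies (Hira et al. 2026) or the myopic policy (Barak et al. 2026). We use the optimal policy as the benchmark and place no condition on the dynamics.

**Learning POMDPs.** General POMDPs can require exponentially many samples in the horizon, in examples whose state spaces grow with the horizon (Krishnamurthy, Agarwal, and Langford 2016). Testing the optimal policy of every model in a parameter grid takes $(\Gamma/\epsilon)^{O(S^2|\mathcal A||\mathcal O|)}$ full-length episodes, up to factors depending on the alphabet sizes and $S$. Better bounds use structure. Liu et al. (2022) assume a lower bound on a singular value of an observation matrix. Kwon et al. (2024) need no conditioning assumption, but their hidden variable is fixed within an episode. Both observe full episodes. Tran, Bibaut, and Kallus (2024) estimate long-term effects from short experiments, assuming an observed Markov state and overlap.

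**Equivalence of hidden Markov models.** Two $S$-state models that agree *exactly* for $2S-1$ steps agree forever (see Carlyle 1963; Paz 1971). The classical proof takes the direct sum of the models and shows that a chain of subspaces stabilizes. We use the same direct sum. However, counting dimensions gives no error bound, and learning supplies only approximate agreement. To our knowledge, Theorem 6.2 is the first version with a sharp error bound that is uniform over all models.

**Growth of matrix products.** For powers of one matrix, comparable bounds follow from Turán-type inequalities for exponential sums (Nazarov 1993). Our matrices do not commute. We borrow the use of invariant norms and diagonal rescaling from the theory of the joint spectral radius (Rota and Strang 1960; Bochi 2003). Epperlein and Wirth (2023) study related polynomial growth bounds. With a single observation symbol, Lemma 6.1 concerns matrix products of the kind they consider, and we make no priority claim for that special case.

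## 3 Restless Bandits with Hidden States

An *arm* has $S$ hidden states, actions $\mathcal A=\{0,1\}$ and a finite observation set $\mathcal O$ with $|\mathcal O|\ge2$. It is specified by $M=(\mu,(P_{a,o}))$. Here $\mu$ is the initial distribution, and $P_{a,o}(s',s)$ is the probability of emitting $o$ and moving to $s'$ when action $a$ is taken in state $s$. Given actions $a_1,\dots,a_L$, the observations $o_1,\dots,o_L$ have probability
$$\mathbf 1^\top P_{a_L,o_L}\cdots P_{a_1,o_1}\,\mu. \tag{1}$$

An RMAB instance $\boldsymbol M=(M_1,\dots,M_N)$ consists of independent arms and a budget $1\le K\le N$. Arm $i$ pays $R_i(a,o)\in[0,1]$ for a known function $R_i$. Taking $o=(s,s')$ recovers fully observed arms. Letting passive arms emit a blank symbol gives the model in which only pulled arms are seen and paid.

A *policy* $\pi$ chooses at most $K$ arms at each step, using past observations and possibly randomness. Its value is
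$$U^{\boldsymbol M}_\pi=\mathbb E\sum_{h\ge1}\gamma^{h-1}\sum_{i=1}^N R_i(a_{h,i},o_{h,i}),\qquad U^{\boldsymbol M}_\star=\max_\pi U^{\boldsymbol M}_\pi .$$

**Definition 3.1 ($L$-step distance).** For two arms $M,M'$, let $D_L(M,M')$ be the maximum, over single-arm policies, of the total variation distance between the two laws of $(a_1,o_1,\dots,a_L,o_L)$.

By convexity, a deterministic policy attains the maximum. The distance is nondecreasing in $L$.

## 4 Problem Statement: Learning from the First $H$ Steps

The learner knows $S$, $\mathcal O$, $\gamma$, $T$ and the reward functions, but not $\boldsymbol M$. In each episode $t\in[T]$:

- The arms restart from their initial distributions.
- The learner commits to a policy $\pi^{(t)}$, which runs for the whole infinite horizon.
- Only the first $H$ actions and observations are returned for use in later episodes.

**Definition 4.1 (Minimax regret).** Let
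$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\bigl(U^{\boldsymbol M}_\star-U^{\boldsymbol M}_{\pi^{(t)}}\bigr).$$
The minimax regret $\mathrm{Reg}^\star(T)$ is the infimum over learners of the supremum of $\mathrm{Reg}(T)$ over instances and reward functions.

## 5 PrefixFit: Fitting Short Trajectories

Fix a length $m$ with $2S-1\le m\le H$. Let $Q_M$ be the law of the first $m$ action–observation pairs of arm $M$ under independent uniform actions.

> **Algorithm 1: PrefixFit** (parameters $m,n$)
>
> 1. Split the arms into $\lceil N/K\rceil$ groups of size at most $K$.
> 2. For each group, run $n$ episodes in which its arms receive independent uniform actions and all other arms rest.
> 3. For each arm $i$, form the empirical law $\hat Q_i$ of its $n$ trajectories of length $m$.
> 4. Choose an $S$-state arm $\hat M_i$ minimizing $\|Q_{\hat M_i}-\hat Q_i\|_1$.
> 5. In all remaining episodes, play an optimal policy for $\hat{\boldsymbol M}$.

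The minimum in step 4 exists by compactness. The fitted parameters need not be close to the true ones, which may not be identifiable. We show that *every* $S$-state model that fits the short trajectories also predicts the long ones.

## 6 Regret Analysis

Section 6.1 proves the stability theorem, Section 6.2 derives the regret bound, and Section 6.3 gives the lower bounds. Full proofs of the sketched results are in Appendix A.

### 6.1 From Short Windows to Long Horizons

This subsection holds for any finite action set. Given a finite family of linear maps $B_{a,o}$ on $\mathbb R^d$, define an operator on seminorms by
$$(\mathcal Tp)(x)=\max_a\sum_o p(B_{a,o}x). \tag{2}$$
Then $\mathcal Tp$ is a seminorm, $\mathcal T$ is monotone, and $\mathcal T(\sum_jc_jp_j)\le\sum_jc_j\mathcal Tp_j$ for $c_j\ge0$. Every power $\mathcal T^\ell$ again has the form (2), with decision trees of depth $\ell$ as actions and strings of length $\ell$ as observations.

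**Lemma 6.1 (Uniform polynomial growth).** *Let $d\ge2$ and $\beta\ge1$. Suppose that a norm $u$ and a seminorm $q$ on $\mathbb R^d$ satisfy $\mathcal Tu\le u$ and $\mathcal Tq\le\beta q$. Then, for every integer $k\ge1$,*
$$\mathcal T^kq\le\bigl(16d^{3/2}\beta k\bigr)^{d-1}q .$$

Iterating the hypothesis on $q$ gives only $\beta^k$. Comparing $q$ with $u$ introduces a condition number that can be arbitrarily large. The lemma avoids both losses.

*Proof sketch.* Order $d$ directions by the size of $q$ relative to $u$. Wherever consecutive sizes differ by a factor much larger than $\beta k$, the span of the smaller directions is almost invariant. We use these subspaces to build a norm $v$ with $\mathcal Tv\le(1+1/k)v$. Each of the $d-1$ gaps contributes only a factor $O(d^{3/2}\beta k)$ to the distortion between $v$ and $q$. ∎

**Theorem 6.2 (Stability).** *There is a constant $C_S\ge1$, depending only on $S$, such that any two $S$-state arms satisfy*
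$$D_L(M,M')\le C_S\,(L/H)^{2S-1}D_H(M,M')\qquad\text{for all }L\ge H\ge2S-1 .$$
*If $H\ge4S-3$, one can take $C_S=4\bigl(2^{14}(2S)^5\bigr)^{2S-1}$.*

*Proof sketch.* On the direct sum of the two state spaces, $2D_L$ is a value of a seminorm $p_L=\mathcal T^Lp_0$, and the $\ell_1$ norm serves as $u$. The seminorm $q=\sum_t\beta^{-t}p_t$ automatically satisfies $\mathcal Tq\le\beta q$. For large $\beta$, Lemma 6.1 shows that the terms with $t\ge2S$ contribute at most half of $q$. Thus $q$ is controlled by $p_{2S-1}$, and the lemma controls every $p_L$ by $q$. Grouping steps into blocks replaces $L$ with $L/H$. ∎

### 6.2 Regret Upper Bound

Since $D_L$ covers every adaptive policy, Theorem 6.2 can be applied one arm at a time. The joint state space, of size $S^N$, never enters.

**Proposition 6.3 (Uniform value error).** *The model fitted by PrefixFit satisfies*
$$\mathbb E\sup_\pi\bigl|U^{\boldsymbol M}_\pi-U^{\hat{\boldsymbol M}}_\pi\bigr|\le C_S\,(2S-1)!\;N^2\,\Gamma^{2S}\sqrt{\frac{(|\mathcal A|^3|\mathcal O|)^m}{n}} .$$

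*Proof.* By the choice of $\hat M_i$ and Cauchy–Schwarz,
$$\mathbb E\|Q_{\hat M_i}-Q_{M_i}\|_1\le2\,\mathbb E\|\hat Q_i-Q_{M_i}\|_1\le2\sqrt{(|\mathcal A||\mathcal O|)^m/n}.$$
Uniform exploration gives each action string probability $|\mathcal A|^{-m}$, so
$$D_m(M_i,\hat M_i)\le\tfrac12|\mathcal A|^m\|Q_{\hat M_i}-Q_{M_i}\|_1 .$$

Fix $\pi$ and replace the true arms by the fitted arms one at a time. When replacing arm $i$, condition on the random seeds of the policy and of the other arms. The rest of the system then acts as a deterministic policy for arm $i$, and the joint history is a function of that arm's history. Hence the joint $L$-step laws differ by at most $\sum_iD_L(M_i,\hat M_i)$ in total variation.

The reward at step $L$ lies in $[0,N]$. Theorem 6.2 and monotonicity give $D_L\le C_SL^{2S-1}D_m$ for every $L\ge1$. Therefore
$$\bigl|U^{\boldsymbol M}_\pi-U^{\hat{\boldsymbol M}}_\pi\bigr|\le C_SN\sum_{L\ge1}\gamma^{L-1}L^{2S-1}\sum_iD_m(M_i,\hat M_i).$$
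Finally, $\sum_{L\ge1}\gamma^{L-1}L^r\le r!\,\Gamma^{r+1}$. ∎

**Theorem 6.4 (Regret bound).** *If $H\ge2S-1$, PrefixFit with $m=2S-1$ and $n=\lceil(K\Gamma^{2S-1}T)^{2/3}\rceil$ satisfies, on every instance,*
$$\mathrm{Reg}(T)\le C\,N^2K^{-1/3}\,\Gamma^{(4S+1)/3}\,T^{2/3},$$
*where $C$ depends only on $S$ and $|\mathcal O|$.*

*Proof.* There are at most $2Nn/K$ exploration episodes, each costing at most $N\Gamma$. Each later episode costs at most twice the error in Proposition 6.3. The total is $O(N^2\Gamma n/K+TN^2\Gamma^{2S}/\sqrt n)$. Substitute the value of $n$. ∎

### 6.3 Lower Bounds

The following results hold for every $N$ and $K$. Each construction uses one nontrivial arm with two observation symbols. The other arms emit a fixed symbol and pay nothing.

**Theorem 6.5 (The threshold and the exponent are exact).** *Let $S\ge2$.*

1. *For all $L\ge H\ge2S-1$, some pair of $S$-state arms has $D_L>0$ and $D_L\ge\bigl(L/(2eH)\bigr)^{2S-1}D_H$.*
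2. *If $H\le2S-2$, then $\mathrm{Reg}^\star(T)\ge cT$ for a constant $c=c(S,\gamma)>0$.*

*Proof sketch.* Use two mixtures of $S$ coins whose first $2S-2$ moments agree. ∎

**Theorem 6.6 (Regret lower bound).** *Let $S\ge4$ and $2S-1\le H\le\Gamma/48$. There is $c_S>0$, depending only on $S$, such that*
$$\mathrm{Reg}^\star(T)\ge c_S\min\bigl\{T,\ (\Gamma/H)^{(4S-13)/3}\,T^{2/3}\bigr\}.$$

*Proof sketch.* A hidden random walk moves slowly along a path. It can be harvested once, and pays only at the left end. The unknown parameter acts at the right end, so detecting it requires a round trip. Good policies harvest after the window closes, which makes all information costly. This source of a $T^{2/3}$ rate is familiar from partial monitoring (Cesa-Bianchi, Lugosi, and Stoltz 2006) and from revealing POMDPs (Chen, Wang, and Bai 2023). ∎

### 6.4 Consequence for General POMDPs

A single arm with an arbitrary finite action set and no budget is a time-homogeneous POMDP. Proposition 6.3 applies to it unchanged. Taking $N=1$ and $m=4S-3$ gives the following.

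**Corollary 6.7.** *For every $S$-state POMDP and $\epsilon\in(0,1]$, a policy with expected suboptimality at most $\epsilon$ can be learned from*
$$(S|\mathcal A||\mathcal O|)^{O(S)}\,\Gamma^{4S}/\epsilon^2$$
*trajectories of length $4S-3$ with uniformly random actions.*

## 7 Conclusion

Learning a restless bandit from the start of each episode requires neither ergodicity nor observed states. A window of $2S-1$ steps is necessary and sufficient. Beyond the window, prediction error grows at most polynomially, with optimal degree $2S-1$. For constant windows this determines the minimax rate in $T$ and the leading term of the exponent of $\Gamma$.

## A Full Proofs

### A.1 Uniform Polynomial Growth (Lemma 6.1)

We may assume that $q$ is a norm. Otherwise, apply the result to $q+\delta u$, which satisfies the same hypothesis, and let $\delta\downarrow0$.

**Coordinates.** By the theorem of John (1948), every norm on $\mathbb R^d$ lies between some Euclidean norm and $\sqrt d$ times that norm. Apply this to $u$ and $q$, and diagonalize the two inner products simultaneously. This gives a basis $e_1,\dots,e_d$ and numbers $0<\sigma_1\le\dots\le\sigma_d$ with
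$$\|x\|_2\le u(x)\le\sqrt d\,\|x\|_2,\qquad \|\sigma x\|_2\le q(x)\le\sqrt d\,\|\sigma x\|_2,$$
where $\sigma x$ is the coordinatewise product. Let $V_l=\mathrm{span}(e_1,\dots,e_l)$. Then
$$q(x)\le\sqrt d\,\sigma_l\,u(x)\qquad\text{for }x\in V_l. \tag{3}$$

**The new norm.** Put $\rho=2d^{3/2}\beta k$ and define nondecreasing weights by
$$\omega_1=1,\qquad \frac{\omega_{l+1}}{\omega_l}=\max\Bigl\{1,\frac{\sigma_{l+1}}{\rho\,\sigma_l}\Bigr\}.$$
Set
$$v(x)=\inf\Bigl\{\sum_{l=1}^d\omega_l\,u(x^{(l)})\ :\ x=\sum_lx^{(l)},\ x^{(l)}\in V_l\Bigr\}.$$
This function is homogeneous and subadditive. For $y\in V_l$ we have $\|\omega y\|_2\le\omega_lu(y)$, so $v(x)\ge\|\omega x\|_2$. Decomposing $x$ into coordinates gives $v(x)\le\sqrt d\sum_l\omega_l|x_l|\le d\|\omega x\|_2$.

Consecutive terms of the sequence $\sigma_l/\omega_l$ have ratio $\min\{\sigma_{l+1}/\sigma_l,\rho\}\in[1,\rho]$. Thus $\sigma_1\le\sigma_l/\omega_l\le\sigma_1\rho^{d-1}$, and
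$$\frac{\sigma_1}{d}\,v\le q\le\sqrt d\,\sigma_1\rho^{d-1}\,v. \tag{4}$$

**The new norm grows slowly.** We claim that
$$(\mathcal Tv)(x)\le(1+1/k)\,\omega_l\,u(x)\qquad\text{for }x\in V_l. \tag{5}$$
If $\omega_{l+1}=\omega_l$, the claim for $l+1$ implies the claim for $l$. If $l=d$, it follows from $v\le\omega_du$ and $\mathcal Tu\le u$. It remains to treat $l<d$ with $\omega_{l+1}>\omega_l$.

In this case $\omega_{l+1}/\omega_l=\sigma_{l+1}/(\rho\sigma_l)$. Every later ratio $\omega_{j+1}/\omega_j$ is at most $\sigma_{j+1}/\sigma_j$. Hence
$$\omega_j\le\frac{\omega_l\,\sigma_j}{\rho\,\sigma_l}\qquad\text{for }j>l .$$
Write an arbitrary $y\in\mathbb R^d$ as $y'+\sum_{j>l}y_je_j$ with $y'\in V_l$. Since $u(y')\le u(y)+\sqrt d\sum_{j>l}|y_j|$,
$$
\begin{aligned}
v(y)&\le\omega_lu(y')+\sqrt d\sum_{j>l}\omega_j|y_j|\\
&\le\omega_lu(y)+2\sqrt d\sum_{j>l}\omega_j|y_j|\\
&\le\omega_l\Bigl(u(y)+\frac{2d}{\rho\sigma_l}\,q(y)\Bigr).
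\end{aligned}
$$
The last step uses $\sum_j\sigma_j|y_j|\le\sqrt d\,q(y)$.

This inequality holds for every $y$, so we may apply $\mathcal T$ to it. Evaluating at $x\in V_l$ and using (3) gives
$$(\mathcal Tv)(x)\le\omega_l\Bigl(u(x)+\frac{2d\beta}{\rho\sigma_l}\,q(x)\Bigr)\le\Bigl(1+\frac{2d^{3/2}\beta}{\rho}\Bigr)\omega_lu(x).$$
This proves (5). Since $\mathcal Tv$ is a seminorm, summing (5) over a decomposition of $x$ and taking the infimum yields $\mathcal Tv\le(1+1/k)v$.

**Conclusion.** We have $\mathcal T^kv\le e\,v$. By (4),
$$\mathcal T^kq\le e\sqrt d\,\sigma_1\rho^{d-1}v\le e\,d^{3/2}\rho^{d-1}q .$$
The lemma follows because $e\,d^{3/2}\le8^{d-1}$ for $d\ge2$. ∎

### A.2 Stability (Theorem 6.2)

**Distances as seminorms.** Let $d=2S$, $B_{a,o}=P_{a,o}\oplus P'_{a,o}$ and $z=(\mu,-\mu')$. Define $\mathcal T$ by (2), and set
$$u(x)=\|x\|_1,\qquad p_0(x)=|\mathbf 1^\top x|,\qquad p_t=\mathcal T^tp_0 .$$
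Expanding the recursion gives
$$p_t(z)=\max_{a_1}\sum_{o_1}\cdots\max_{a_t}\sum_{o_t}\bigl|\mathbf 1^\top B_{a_t,o_t}\cdots B_{a_1,o_1}z\bigr|.$$
The nested maxima range over deterministic adaptive policies. By (1), $p_t(z)=2D_t(M,M')$.

The matrices $B_{a,o}$ are nonnegative and satisfy $\sum_o\mathbf 1^\top B_{a,o}=\mathbf 1^\top$. Therefore $\mathcal Tu\le u$ and $p_0\le\mathcal Tp_0$. Monotonicity gives $p_0\le p_1\le\dots\le u$.

**Parameters.** Write $b=16d^{3/2}$. We choose an integer $m$ with $d-1\le m\le H$ and a number $\beta\ge6$ such that
$$\beta^{\,m-d+2}\ge4\bigl(b(m+1)\bigr)^{d-1}. \tag{6}$$
The choice $m=d-1$, $\beta=4(bd)^{d-1}$ always works. If $H\ge4S-3$, the choice $m=2d-3$, $\beta=8bd$ also works.

**The tail is at most half of the sum.** Let $\ell=\lfloor H/m\rfloor$ and
$$q=\sum_{t\ge0}\beta^{-t}p_{t\ell}.$$
The series converges, $p_0\le q$, and
$$\mathcal T^\ell q\le\sum_{t\ge0}\beta^{-t}p_{(t+1)\ell}\le\beta q .$$
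Lemma 6.1, applied to $\mathcal T^\ell$, gives
$$p_{k\ell}\le\mathcal T^{k\ell}q\le(b\beta k)^{d-1}q\qquad\text{for all }k\ge1. \tag{7}$$
Insert (7) into the terms of $q$ with $t>m$:
$$q\le2p_{m\ell}+q\sum_{t>m}\beta^{-t}(b\beta t)^{d-1}.$$
For $t\ge m+1\ge d$, consecutive terms of the last series have ratio $(1+1/t)^{d-1}/\beta\le e/6<1/2$. Its sum is therefore at most $2\beta^{d-2-m}(b(m+1))^{d-1}$, which is at most $1/2$ by (6). Hence
$$q\le4p_{m\ell}\le4p_H .$$

**Conclusion.** Take $k=\lceil L/\ell\rceil$. Since $L\ge\ell\ge H/(2m)$, we have $k\le4mL/H$. By (7),
$$p_L\le p_{k\ell}\le4\,(4b\beta m)^{d-1}(L/H)^{d-1}p_H .$$
Evaluate at $z$. For the second choice of parameters, $4b\beta m\le64b^2d^2=2^{14}d^5$. ∎

### A.3 Exact Threshold and Exponent (Theorem 6.5)

We use the classical alternating binomial weights. Let $r=2S-1$ and $0<\eta\le1/r$. Arm $M^+$ draws an even $j\in\{0,\dots,r\}$ with probability $2^{1-r}\binom rj$. Arm $M^-$ does the same with odd $j$. The arm keeps $j$ as its hidden state and emits independent $\mathrm{Bernoulli}(j\eta)$ bits, whatever the actions. Each arm has $S$ states.

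For a polynomial $f$, the integral formula for finite differences gives
$$\mathbb E^+f(j\eta)-\mathbb E^-f(j\eta)=2^{1-r}(-\eta)^r\int_{[0,1]^r}f^{(r)}\bigl(\eta(t_1+\dots+t_r)\bigr)\,dt. \tag{8}$$

**Part 1.** Let $f_w(p)$ be the probability that a coin of bias $p$ produces $w\in\{0,1\}^H$. The product rule gives $\sum_w|f_w^{(r)}(p)|\le(2H)^r$ on $[0,1]$. By (8), $D_H\le(H\eta)^r$.

Now take $\eta=1/(2rL)$ and $f(p)=(1-p)^L$, the probability of $L$ zeros. On $[0,r\eta]$, the derivative $f^{(r)}$ has constant sign and
$$|f^{(r)}(p)|=r!\binom Lr(1-p)^{L-r}\ge\tfrac12(L/e)^r .$$
By (8), $D_L\ge(\eta L/(2e))^r$. Comparing the two bounds proves part 1.

**Part 2.** Take $\eta=1/r$. By (8), the two arms have the same law for $r-1\ge H$ steps, so the learner's data have the same law under both.

Let $w>0$ be the common probability that the first $r-1$ bits are ones. By (8) with $f(p)=p^r$, the conditional probabilities $c^+$ and $c^-$ of another one are different. Set $R(1,o)=o$ and $R(0,o)=(c^++c^-)/2$.

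Actions do not affect observations, so the optimal policy maximizes the conditional expected reward at every step. Regret is then a sum of nonnegative losses over steps. At step $r$, after $r-1$ ones, each action loses $|c^+-c^-|/2$ under one of the two arms. The two regrets therefore sum to at least $T\gamma^{r-1}w|c^+-c^-|/2$. ∎

### A.4 Regret Lower Bound (Theorem 6.6)

**The arms.** Let $J=S-2$ and $r=2J-2$. For $\theta\in[0,1]$, arm $M_\theta$ has a start state, sites $1,\dots,J$ and an absorbing dead state. It begins in the start state and emits $0$ unless stated otherwise.

- In the start state, action $0$ (*decline*) emits $1$ and leads to the dead state. Action $1$ (*enter*) leads to site $2$.
- At a site, action $1$ (*harvest*) leads to the dead state. It emits $1$ exactly when the site is $1$.
- At a site, action $0$ (*wait*) produces a tick with probability $1/\Gamma$. At a tick, the walk attempts a left or right move with equal probability. An attempt to leave the path keeps it in place, except that an attempt to the right of $J$ leads to the dead state with probability $\theta$.

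The rewards are $R(1,1)=1$, $R(0,1)=c$ and $R(\cdot,0)=0$, where $c$ is chosen below.

Nothing is revealed before a harvest. A deterministic policy thus either declines or enters and waits $t\in\{0,1,\dots,\infty\}$ steps before harvesting. We may assume that the learner draws any policy randomness in advance.

**Estimates for the walk.** Let $g_\theta(t)$ be the probability of being at site $1$ after $t$ waiting steps, and let $Z\sim\mathrm{Bin}(t,1/\Gamma)$ count the ticks. Reaching site $1$ requires a tick, and a single left tick suffices. Hence
$$\frac{t}{2\Gamma}\,\gamma^{t-1}\le g_\theta(t)\le\frac t\Gamma. \tag{9}$$

In the walk with $\theta=0$, let $F$ count the attempts to the right of $J$. Then
$$g_0(t)-g_\theta(t)=\mathbb E\bigl[\mathbf 1\{\text{the walk ends at }1\}\,(1-(1-\theta)^F)\bigr].$$
If $F\ge1$ and the walk ends at $1$, it makes at least $(J-2)+(J-1)=r-1$ other moves. On this event $Z\ge r$ and $F\le Z-r+1\le\binom Zr$. Also $\mathbb E\binom Zr\le(t/\Gamma)^r$. For a lower bound, consider exactly $J-1$ right ticks followed by $J-1$ left ticks. Together these give
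$$\theta\,2^{-r}\Pr(Z=r)\le g_0(t)-g_\theta(t)\le\theta\,(t/\Gamma)^r. \tag{10}$$

**The value gap.** The best value after entering is $W_\theta=\max_t\gamma^{t+1}g_\theta(t)$. Taking $t=\lfloor\Gamma/2\rfloor$ in (9) and using $\gamma^\Gamma\ge1/4$ gives $W_\theta\ge1/24$.

A maximizer $t$ must therefore satisfy $\gamma^{t+1}\ge1/24$ and $t\ge\Gamma/24\ge2H\ge r$. For this $t$,
$$\Pr(Z=r)\ge\Bigl(\frac{t}{r\Gamma}\Bigr)^r\gamma^t\ge\frac{(24r)^{-r}}{24}.$$
By (10),
$$W_0-W_\theta\ge\kappa\theta,\qquad \kappa=(48r)^{-r}/576 .$$

Fix $\theta>0$, and use $c=(W_0+W_\theta)/2$ for both $M_0$ and $M_\theta$. Declining loses at least $\kappa\theta/2$ under $M_0$. Entering loses at least $\kappa\theta/2$ under $M_\theta$.

**The cost of information.** Call an episode *early* if its policy enters and harvests within the first $H$ steps. All other episodes return the same data under both arms. An early episode has value at most $H/\Gamma\le1/48$, so it loses at least $1/48$ under $M_0$.

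A harvest with $t=0$ reveals nothing. For $1\le t\le H$, (9) gives $g_\theta(t)(1-g_\theta(t))\ge t/(4\Gamma)$. By (10), the Kullback–Leibler divergence contributed by an early episode is at most
$$\frac{(g_0(t)-g_\theta(t))^2}{g_\theta(t)(1-g_\theta(t))}\le4\theta^2\alpha,\qquad\alpha=(H/\Gamma)^{2r-1}=(H/\Gamma)^{4S-13}.$$

**Combining the bounds.** Let $G$ be the larger of the learner's two regrets. Under $M_0$, the expected number of early episodes is at most $48G$. By the chain rule, the divergence between the two laws of the entire interaction is at most $192G\theta^2\alpha$.

If this quantity exceeds $1/2$, then $G\ge1/(384\theta^2\alpha)$. Otherwise Pinsker's inequality bounds the total variation distance by $1/2$. Writing $Y$ for the number of declined episodes, we then have
$$2G\ge\frac{\kappa\theta}{2}\bigl(\mathbb E_0Y+T-\mathbb E_\theta Y\bigr)\ge\frac{\kappa\theta T}{4}.$$
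In either case,
$$G\ge\min\Bigl\{\frac{\kappa\theta T}{8},\ \frac1{384\,\theta^2\alpha}\Bigr\}.$$
Choosing $\theta=\min\{1,(\alpha T)^{-1/3}\}$ proves the theorem. ∎

## B Limitations

The results are statistical. PrefixFit solves a nonconvex fitting problem for each arm and then calls an exact planner, which is intractable in general. Proposition 6.3 is uniform over policies, so an approximate planner can be substituted at the cost of its own planning error.

Rewards must be functions of actions and observations. Without some such condition, an arm that emits nothing could not be learned.

The lower bounds use hidden states, and smaller classes can admit faster rates. The exponents of $\Gamma$ in Theorems 6.4 and 6.6 differ by $14/3$. Finally, although Theorem 6.2 is sharp for every window length, we do not determine the minimax regret when $H$ grows polynomially with $\Gamma$.
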